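# Sub-gradient Descent on Tame Losses: A Sharp Dimension-free Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic sub-gradient descent converges on semi-algebraic losses, but the known rates depend on the dimension. We show that the exponent of the rate need not. On every locally Lipschitz semi-algebraic loss, with a suitable constant step, almost all iterates of a bounded run of length $K$ are Goldstein stationary to accuracy $K^{-1/3+o(1)}$. The exponent $1/3$ is optimal already for polynomials in two variables. The theorem allows noise, back-propagation and analytic operations, so it covers deep ReLU networks and topological layers. For the exponent, it answers a question of Chzhen and Schechtman.

## 1 Introduction

Many losses in deep learning are neither smooth nor convex. Rectifiers, pooling and sorting create kinks, and so do layers built from persistent homology. The usual justification for training them is the theorem of Davis et al. [6]: on a *tame* loss, bounded runs of stochastic sub-gradient descent accumulate at critical points. Bolte and Pauwels [1] extended it to the vectors returned by back-propagation, and Carrière et al. [2] applied it to $1$-parameter persistence. Mukherjee et al. [13] proved that the $2$-parameter vectorization GRIL is affine on the strata of a hyperplane arrangement, and deduced convergence for their layer D-GRIL. None of these results gives a rate.

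Rates are available if one restricts the loss or changes the algorithm. For weakly convex losses the rate is $K^{-1/4}$ [5], but ReLU networks are not weakly convex. For general Lipschitz losses, specially designed randomized methods find a $(\delta,\varepsilon)$-stationary point in the sense of Goldstein with $O(\delta^{-1}\varepsilon^{-3})$ gradients [4, 17]. For the unmodified method, Lai and Song [11] used Lipschitz stratifications to bound the diameter of sub-gradient sequences. Chzhen and Schechtman [3] then obtained rates on semi-algebraic functions. Their rates depend on the ambient dimension. They ask whether this is intrinsic to the method, or whether dimension-independent rates hold, possibly after a Goldstein-type convexification.

In this paper, we show that the exponent is universal. Up to sub-polynomial factors, a run with step $\gamma$ has the following property for every $\varepsilon\in[\sqrt\gamma,1]$:

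> All but $1/(\gamma\varepsilon)$ of the iterates are $(\gamma/\varepsilon,\varepsilon)$-stationary.

Thus about $\delta^{-1}\varepsilon^{-2}$ steps suffice when $\delta\le\varepsilon$. The exponents do not depend on the dimension, the degree or the Łojasiewicz exponent of the loss. We also show that the bound is sharp for the stochastic method at $\delta=\varepsilon$, and that no universal exponent exists for the distance to points with a small Clarke sub-gradient.

Two qualifications apply. Our constants and logarithmic powers depend on the loss; no deterministic method has a dimension-free bound that is uniform over Lipschitz losses [8]. Also, the question in [3] is posed under a geometric assumption. We treat semi-algebraic losses and, more generally, polynomially bounded definable ones. We make no claim about other functions satisfying that assumption.

## 2 Overview

Our setup resembles the way in which [13] analyzes a layer: pass to an arrangement, read off the differential on the top-dimensional strata, and reach the other strata by continuity. We do this for a whole computation. Each operation contributes its graph to an arrangement of hypersurfaces. We then add one *movable* hyperplane, which records the level of the loss. A theorem of Halupczok and Yin [7] stratifies all these arrangements with the same constants, whatever the position and slope of that hyperplane.

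A natural next step would be to project the iterates onto nearby strata. The resulting errors are ratios of distances to successive strata. Making them polynomially small requires a separate polynomial scale for each dimension, which puts the dimension in the exponent.

We instead integrate Lipschitz vector fields tangent to the strata along the trajectory. Because of the movable hyperplane, the error is proportional to the *oscillation of the loss*. Successive scales then need to differ only by powers of a logarithm. This gives three estimates:

1. The iterates move little unless the loss changes.
2. The loss never rises by much more than $\gamma$.
3. The loss can change slowly only near a few levels.

The rate follows by counting.

## 3 Background

Section 3.1 describes the losses and Section 3.2 the algorithm. Section 3.3 collects the geometric results we use.

### 3.1 Tame programs

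Fix a polynomially bounded o-minimal structure on the real field [15], such as the semi-algebraic or the globally subanalytic sets. The word *definable* refers to this structure. We write $\partial g$ for the Clarke sub-differential. It is the convex hull of the limits of gradients, and any null set may be ignored in taking these limits.

**Definition 3.1 (Tame program).** A tame program on $\mathbb R^d$ is a list of locally Lipschitz definable *gates* $g_i:\mathbb R^{i-1}\to\mathbb R$, for $d<i\le N$. It computes
$$z_i(x)=x_i\quad(i\le d),\qquad z_i(x)=g_i(z_{<i}(x))\quad(i>d).$$
Its loss is $f=z_N$.

Choose $\alpha_i\in\partial g_i(z_{<i}(x))$ for every gate. Put $v^{(i)}=e_i$ for $i\le d$, and $v^{(i)}=\sum_{l<i}\alpha_{i,l}v^{(l)}$ for $i>d$. Back-propagation returns $v^{(N)}$. Let $D(x)$ be the convex hull of all its possible outputs. For a program with a single gate, $D=\partial f$.

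**Definition 3.2 (Goldstein stationarity).** A point $x$ is $(\delta,\varepsilon)$-*stationary* if the convex hull of $\bigcup_{|x'-x|\le\delta}D(x')$ contains a vector of norm at most $\varepsilon$.

### 3.2 Stochastic sub-gradient descent

Fix a closed ball $B\subset\mathbb R^d$. A *run* with step $\gamma\in(0,1]$ and noise level $\sigma\ge1$ is a sequence $x_0,\dots,x_K\in B$ such that
$$x_{k+1}=x_k-\gamma(v_k+\xi_k),\qquad v_k\in D(x_k),$$
and
$$|\xi_k+\dots+\xi_{l-1}|\le\sigma\sqrt{l-k}\qquad(0\le k<l\le K).\tag{1}$$
Noiseless descent satisfies (1). Bounded martingale differences satisfy it with $\sigma=O(\sqrt{\log K})$ and probability at least $1-1/K$, by Azuma's inequality and a union bound. Given (1), our analysis is deterministic.

Throughout, we put
$$L=1+\sigma+\log(K/\gamma),\qquad h=\sigma^2\gamma .$$
The letter $C$ denotes constants depending only on the program, on $B$, and on the parameter $\eta$ where one appears.

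### 3.3 o-minimal geometry

We use two standard consequences of definable choice, cell decomposition and definable triviality [15]. In both, the constant depends only on the families involved.

- **(F1)** A member of a definable family of sets has at most $C$ connected components. Two points of a component are joined inside it by a continuous path made of at most $C$ arcs. Each arc is $C^1$ in its interior and has monotone coordinates.
- **(F2)** Points can be chosen definably from the nonempty members of a definable family. The domain of a curve from a definable family splits into at most $C$ points and intervals. On each interval the curve is $C^1$, has monotone coordinates, and stays in one part of a prescribed finite definable partition.

A *stratification* of a closed set $X\subset\mathbb R^n$ is a chain of closed definable sets $\emptyset=X^{-1}\subset X^0\subset X^1\subset\cdots$ ending at $X$. Each difference $\mathring X^j=X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. For $a\in\mathring X^j$, let $T_a$ be its tangent space and $\Pi_a$ the orthogonal projection onto $T_a$. The distance to the empty set is $\infty$.

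Lipschitz stratifications were introduced by Mostowski [12] and constructed for subanalytic sets by Parusiński [14]. We need the version that is uniform in families. We state Mostowski's conditions only for the chains we use.

**Theorem 3.3 (Halupczok–Yin [7]).** *Every definable family of closed subsets of $\mathbb R^n$ has a definable family of stratifications for which the following holds with one constant $C$.*

*Suppose $X^0\ne\emptyset$. Let $a_0\in\mathring X^{j_0}$ and $d_i=\operatorname{dist}(a_0,X^i)$. Let $j_1>\dots>j_k=0$ be the indices $i<j_0$ with $d_{i-1}\ge8d_i$, and let $a_l$ be a point of $X^{j_l}$ nearest to $a_0$. Then*
$$\|(1-\Pi_{a_0})\Pi_{a_1}\cdots\Pi_{a_l}\|\le C\,\frac{|a_0-a_1|}{d_{j_l-1}}\qquad(1\le l<k).\tag{2}$$
*Moreover, for every $a'\in\mathring X^{j_0}$ with $|a'-a_0|\le d_{j_0-1}/4$,*
$$\|(\Pi_{a_0}-\Pi_{a'})\Pi_{a_1}\cdots\Pi_{a_l}\|\le C\,\frac{|a_0-a'|}{d_{j_l-1}}\qquad(0\le l<k).\tag{3}$$

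## 4 Rate of Convergence

Section 4.1 builds the arrangement and its vector fields. Section 4.2 gives the three estimates, and Section 4.3 the rate. Complete proofs are in Appendix A.

### 4.1 The loss as an arrangement

Let $n=N+1$. Write points of $\mathbb R^n$ as $(z,y)$, with $z\in\mathbb R^N$ and $y\in\mathbb R$. For $u\in\mathbb R^n$, let $u_x$ denote its first $d$ coordinates and $u_y$ its last one. Given $\lambda\in[0,1]$ and $c\in\mathbb R$, define
$$H_i=\{z_i=g_i(z_{<i})\}\quad(d<i\le N),\qquad H=\{z_N=\lambda y+c\}.$$
Let $X_{\lambda,c}$ be the union of these hypersurfaces and one further point, chosen definably in the unit ball outside them.

Stratify the family $X_{\lambda,c}$ by Theorem 3.3. The extra point is isolated, so it belongs to $X^0$. Put $X^n=\mathbb R^n$, with $T_a=\mathbb R^n$ outside the arrangement. A Lipschitz field $V:\mathbb R^n\to\mathbb R^n$ is *compatible* if $V(a)\in T_a$ for every $a$.

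**Proposition 4.1.** *The following hold with constants independent of $\lambda$ and $c$.*

*(a) A compatible field satisfies $V_N=\lambda V_y$ on $H$. At every point $(z(x),y)$ it satisfies $V_N=\langle v,V_x\rangle$ for all $v\in D(x)$.*

*(b) For $b\in\mathring X^j$ and $u\in T_b$, there is a compatible field with $V(b)=u$ and*
$$\operatorname{Lip}V\le C|u|/\operatorname{dist}(b,X^{j-1}).$$

*(c) In the setting of (b), suppose that for each $i<j$ we have $a_i\in X^i$ with $|a_i-b|\le3\operatorname{dist}(b,X^i)$, and $u_i\in T_{a_i}$. Then there is a compatible field with $V(b)=u$ and*
$$\operatorname{Lip}V\le C\sum_{i<j}\frac{|u-u_i|}{\operatorname{dist}(b,X^i)}.$$

*Overview of the proof:* Part (a) expresses tangency on the top-dimensional strata and extends by continuity. Part (b) is Mostowski's extension argument, which we repeat to track the constants. Part (c) applies (b) once at each scale.

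### 4.2 Three estimates along the trajectory

Interpolate the run linearly, with $x(\gamma k)=x_k$. Let $w$ be a continuous path with $w'=-v_k$ on $(\gamma k,\gamma(k+1))$.

For a time interval $I$, write $|I|$ for its length and $\Delta x,\Delta w$ for the increments over it. Write $\operatorname{diam}I$ for the diameter of $x(I)$, and $\operatorname{osc}I$ for the diameter of $f(x(I))$. By (1), the path $x$ has speed at most $C\sigma$, and
$$|\Delta x-\Delta w|\le3\sqrt{h|I|}.\tag{4}$$
We attach to $I$ the linear form
$$\ell_I(u)=\langle u_x,\Delta w\rangle+\lambda|I|\,u_y .$$
It nearly vanishes on compatible fields.

**Lemma 4.2.** *Let $I=[s,s+\tau]$ and $E\ge h$. Suppose $(\operatorname{diam}J)^2\le E|J|$ for all intervals $J\subset I$. Let $b=(z^b,y^b)$ satisfy $|z^b-z(x(s))|\le\sqrt{E\tau}$ and $|f(x(t))-\lambda y^b-c|\le E$ for $t\in I$. Then every compatible field satisfies*
$$|\ell_I(V(b))|\le CL\,\tau\,\big(E+\lambda\sqrt{E\tau}\big)\operatorname{Lip}V .$$

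Each estimate uses a different position of the movable hyperplane.

**Proposition 4.3 (Motion requires oscillation).** *There is $A=L^C\ge\sigma^2$ such that every interval satisfies*
$$(\operatorname{diam}I)^2\le A\,|I|\,(\operatorname{osc}I+\gamma).$$

*Overview of the proof:* Take $\lambda=0$ and use downward induction on the dimension of the strata. If the path moves away from $X^j$, the induction applies to a part of it. If it stays close, Lemma 4.2 shows that it can hardly move along $X^j$.

**Proposition 4.4 (The loss hardly rises).** *For every $\eta\in(0,1)$ and all $s<t$,*
$$f(x(t))-f(x(s))\le L^CK^\eta\gamma .$$

*Overview of the proof:* Take $\lambda$ very small and lift the path to $H$. During a large rise, the lift passes twice near the same component of some stratum. The form $\ell$ is almost constant on that component. Along the lift, however, its increment is about $|\Delta x|^2+|I|\,\Delta f$, and both terms have the same sign.

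**Proposition 4.5 (Slow descent occurs at few levels).** *For every $\lambda>0$ there is a set $S_\lambda\subset\mathbb R$, made of at most $C$ intervals of length at most $C\lambda$, with the following property. If $I=[s,s+\tau]$, $\tau\le1$ and $f(x(s))\notin S_\lambda$, then*
$$\lambda^2\tau\le L^C(\operatorname{osc}I+\gamma).$$

*Overview of the proof:* Outside a small set of levels, every nearby stratum has a tangent vector with a large $y$-coordinate. Lemma 4.2 then forces the path to move.

### 4.3 The rate

**Theorem 4.6.** *Fix a tame program, a ball $B$ and $\eta\in(0,1)$. There is a constant $C$ such that the following holds for every run, with $Q=L^CK^\eta$. For every integer $1\le m\le1/\gamma$, all but at most $L^C\sqrt m/\gamma$ of the iterates are*
$$\big(Q\gamma\sqrt m,\ Q/\sqrt m\big)\text{-stationary}.$$

*Overview of the proof:* Cut the run into windows of $m$ steps. If the running minimum of the loss barely drops in a window, Propositions 4.3 and 4.4 make its iterates stationary. Proposition 4.5 bounds the number of other windows.

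**Corollary 4.7.** *Let $\eta\in(0,1/3)$ and $\gamma=K^{-2/3}$, and let the noise consist of uniformly bounded martingale differences. For large $K$, the following holds with probability at least $1-1/K$. If the iterates stay in $B$, all but $o(K)$ of them are $(K^{-1/3+\eta},K^{-1/3+\eta})$-stationary.*

*Proof.* With the stated probability, (1) holds with $L=O(\log K)$. Apply Theorem 4.6 with $\eta/4$ in place of $\eta$ and $m=\lceil K^{2/3-\eta}\rceil$. ∎

### 4.4 Practical Considerations

ReLU, products, maxima and order statistics are semi-algebraic gates. Exponentials, logarithms and normalizations are also allowed if their arguments avoid singularities on $B$. After clamping outside a neighborhood of their range of inputs, they are globally subanalytic.

For a finite sum of losses, the mean of the per-example back-propagation outputs lies in $D(x)$. Independently sampled mini-batches therefore give runs in our sense, with high probability, as long as the iterates stay in $B$.

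With fixed center points, each GRIL coordinate of a lower-star bifiltration is a Lipschitz piecewise affine function of the vertex values [13]. It is thus a gate, and Theorem 4.6 supplies a rate for training through D-GRIL.

The algorithm does not use $m$, so one run satisfies the theorem at all scales simultaneously. The power of $L$ grows with the size of the program. The bound identifies the asymptotic exponent and is not a numerical estimate for large networks.

## 5 Examples

We give two examples. The first shows that the exponent in Corollary 4.7 cannot be improved by any choice of constant step.

**Proposition 5.1.** *Let $q\ge4$ be even and $f(a,b)=a^2/2+b^q/q$. Start at $(0,1/2)$, with independent noise uniform on $\{(\pm1,0)\}$. There is $c_q>0$ with the following property. For all small $\varepsilon$, every $\gamma\in(0,1]$ and every $k\le c_q\varepsilon^{-3+1/(q-1)}$, the $k$-th iterate fails to be $(\varepsilon,\varepsilon)$-stationary with probability at least $1/4$.*

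*Proof.* The iterates stay in $[-1,1]\times(0,1/2]$. Put $\alpha=4\varepsilon^{1/(q-1)}$. If $b\ge\alpha/2$, then $\partial_bf>\varepsilon$ throughout the $\varepsilon$-ball, so the point is not stationary.

A step at most halves $b$, so $b$ cannot skip the interval $(\alpha,2\alpha]$. From then on it loses at most $8^{q-1}\gamma\varepsilon$ per step. Hence no iterate is stationary up to time
$$k_0=c\,\varepsilon^{-1+1/(q-1)}/\gamma,\qquad c=2\cdot8^{1-q}.$$

Take $c_q=c/100$. If $k>k_0$ is in the stated range, then $\gamma>100\varepsilon^2$ and, for small $\varepsilon$, $k\ge1/\gamma$. The coordinate $a_k$ is a weighted sum of independent signs, with variance
$$\frac{\gamma\,(1-(1-\gamma)^{2k})}{2-\gamma}\ge43\varepsilon^2 .$$
Since $\mathbb E a_k^4\le3(\mathbb E a_k^2)^2$, the Paley–Zygmund inequality gives $\Pr(|a_k|>2\varepsilon)\ge0.9^2/3>1/4$. On this event $\partial_af$ has constant sign and modulus greater than $\varepsilon$ on the $\varepsilon$-ball. ∎

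The second example shows that the convex hull in Definition 3.2 is needed. It is a semi-algebraic variant of the separation of the two notions by Kornowski and Shamir [9].

**Proposition 5.2.** *For every integer $q\ge1$ there is a locally Lipschitz semi-algebraic $f$ on $\mathbb R^3$ with the following property. For each $\gamma\in(0,1]$, some bounded noiseless run stays forever at distance at least $(\gamma/4)^{1/(2q)}$ from every point having a Clarke sub-gradient of norm less than $1/4$.*

*Proof.* Let $\operatorname{clip}(b,t)=\max(-t,\min(b,t))$ and
$$f(a,b,s)=|a|+\tfrac14\Big(b-\operatorname{clip}\big(b,(|a|-s^{2q})_+\big)\Big).$$
If $a\ne0$, every sub-gradient has first coordinate of modulus at least $3/4$. If $a=0$ and $s\ne0$, its second coordinate is $1/4$. So smaller sub-gradients occur only where $s=0$.

Near the two points $(\pm\gamma/2,0,(\gamma/4)^{1/(2q)})$ we have $f=|a|$. The method therefore alternates between them. ∎

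## 6 Conclusion

We have shown that plain stochastic sub-gradient descent has a universal exponent on tame programs, and that this exponent is $1/3$ when the two accuracies in Goldstein stationarity are equal. The proof adds the level of the loss to the arrangement defined by the program, and tests the trajectory against fields tangent to its strata. It remains open whether the factor $K^\eta$ can be removed, and how small the constants can be made for specific architectures.

## Appendix A: Proofs

Let $\Lambda\ge1$ be a Lipschitz constant of $x\mapsto z(x)$ on $B$. The vectors in $D(x)$ are bounded by $C$ on $B$.

### Proof of Proposition 4.1

**(a)** Identify $H_i$ with $\mathbb R^{n-1}$ by dropping the coordinate $z_i$. Outside a null set, $g_i$ is locally $C^1$ and the point lies in $\mathring X^{n-1}$. There $H_i$ and $\mathring X^{n-1}$ have the same tangent space, so $V_i=\langle\nabla g_i,V_{<i}\rangle$.

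Since $V$ is continuous, taking limits and convex combinations gives $V_i=\langle\alpha,V_{<i}\rangle$ for every $\alpha\in\partial g_i$, everywhere on $H_i$. The same argument on $H$ gives $V_N=\lambda V_y$.

The point $(z(x),y)$ lies on every $H_i$. Induction on $i$ gives $V_i=\langle v^{(i)},V_x\rangle$ there. The identity for $i=N$ passes to the convex hull $D(x)$.

**(b)** For $j=0$ we have $u=0$, so take $V=0$. For $j\ge1$ we use the following step. Let $1\le e<n$, and let $V$ be $\kappa$-Lipschitz on $\mathbb R^n$ and tangent to the strata of $X^{e-1}$. We claim that $V'(a)=\Pi_aV(a)$ is $C\kappa$-Lipschitz on $X^e$.

Take $a_0\in\mathring X^e$ and its chain from Theorem 3.3. By the choice of indices, $a_l\in\mathring X^{j_l}$ and $|a_0-a_{l+1}|\le8^nd_{j_l-1}$. Thus $\beta_l=V(a_l)-V(a_{l+1})$ has norm at most $C\kappa d_{j_l-1}$. Also $V(a_k)=0$, and $V(a_l)=\Pi_{a_l}(\beta_l+V(a_{l+1}))$ for $1\le l<k$. Hence
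$$V(a_0)=\sum_{l=0}^{k-1}\Pi_{a_1}\cdots\Pi_{a_l}\beta_l .$$
By (2),
$$|V'(a_0)-V(a_0)|\le C\kappa\operatorname{dist}(a_0,X^{e-1}).\tag{5}$$

Let $a'\in X^e$. If $|a'-a_0|\le d_{e-1}/4$, then (3) gives $|(\Pi_{a_0}-\Pi_{a'})V(a_0)|\le C\kappa|a_0-a'|$. This yields the Lipschitz bound for the pair. Otherwise both points are within $5|a_0-a'|$ of $X^{e-1}$, and (5) yields it. As $V'=V$ on $X^{e-1}$, the claim follows.

Now start with
$$V(p)=\big(1-|p-b|/\operatorname{dist}(b,X^{j-1})\big)_+\,u,$$
which vanishes on $X^{j-1}$. Apply the claim for $e=j,\dots,n-1$, extending to $\mathbb R^n$ by Kirszbraun's theorem after each step. The value at $b$ never changes.

**(c)** Assume $j\ge1$ and put $d_i=\operatorname{dist}(b,X^i)$. Call $i<j$ a *gap* if $d_{i-1}\ge6d_i$. Call $j$ a gap too, with $a_j=b$ and $u_j=u$. At a gap, $\operatorname{dist}(a_i,X^{i-1})\ge d_{i-1}/2$, so $a_i\in\mathring X^i$. The index $0$ is a gap and $u_0=0$. Start with $V=0$.

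Let $e<e'$ be consecutive gaps. Then $d_{e'-1}\ge6^{-n}d_e$ and $|a_e-a_{e'}|\le6d_e$. Suppose $V$ is compatible and $\kappa$-Lipschitz, with $V(a_e)=u_e$. The vector $u_{e'}-V(a_{e'})$ lies in $T_{a_{e'}}$ and has norm at most $|u_{e'}-u_e|+6\kappa d_e$. Add to $V$ the field that (b) gives for this vector. The sum takes the value $u_{e'}$ at $a_{e'}$ and has Lipschitz constant at most
$$C\kappa+C\big(|u-u_e|+|u-u_{e'}|\big)/d_e .$$
If $e'=j$, then $u-u_{e'}=0$. Otherwise $0<d_{e'}\le d_e$. Repeating at most $n$ times proves the bound. ∎

### Proof of Lemma 4.2

Let $\kappa=\operatorname{Lip}V$ and $p(t)=(z(x(t)),y^b)$. On $I$ we have $|p(t)-b|\le C\sqrt{E\tau}$.

For $t\in I\cap(\gamma k,\gamma(k+1))$, the point $p_k=(z(x_k),y^b)$ is within $C\sigma\gamma\le CE$ of $p(t)$. It is therefore within $CE$ of $H$. Proposition 4.1(a) gives
$$\langle V_x(p_k),v_k\rangle=V_N(p_k),\qquad|V_N(p_k)-\lambda V_y(p_k)|\le C\kappa E .$$
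Integrating over $I$,
$$\Big|\int_I\langle V_x(p(t)),w'(t)\rangle\,dt+\lambda\tau V_y(b)\Big|\le C\kappa\tau\big(E+\lambda\sqrt{E\tau}\big).\tag{6}$$

We compare the integral with $\langle V_x(b),\Delta w\rangle$ by a dyadic form of Young's argument [16]. Let $\Sigma_l$ be its left-endpoint Riemann–Stieltjes sum over $2^l$ equal subintervals.

On any $J\subset I$, the field $V_x(p(t))$ varies by at most $C\kappa\sqrt{E|J|}$. By (4), $w$ varies by at most $4\sqrt{E|J|}$. Hence $|\Sigma_{l+1}-\Sigma_l|\le C\kappa E\tau$.

For $l=\lceil\log_2K\rceil$ the subintervals have length at most $\gamma$, so $\Sigma_l$ is within $C\kappa\sigma\gamma\tau$ of the integral. Finally, $|\Sigma_0-\langle V_x(b),\Delta w\rangle|\le4\kappa E\tau$. These errors total at most $CL\kappa E\tau$. Adding them to (6) proves the lemma. ∎

### Proof of Proposition 4.3

Take $\lambda=0$, and let $c$ be a value of the loss on $I$. Put $p(t)=(z(x(t)),0)$ and $E_*=\operatorname{osc}I+h$. Let $M\ge4\Lambda$ be chosen below.

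For $0\le j\le n+1$, let $\mathcal I_j$ consist of the intervals $J\subset I$ such that
$$\operatorname{dist}(p(t),X^{j-1})\ge M\operatorname{diam}J\qquad\text{for all }t\in J .$$
Each family is closed under taking subintervals, and $I\in\mathcal I_0$. Let $E_j$ be the least number $\ge E_*$ with $(\operatorname{diam}J)^2\le E_j|J|$ for all $J\in\mathcal I_j$. It is finite because $x$ is Lipschitz. Since $X^n=\mathbb R^n$, we have $E_{n+1}=E_*$.

Fix $j\le n$ and $J=[s,s+\tau]\in\mathcal I_j$ with $\rho=\operatorname{diam}J>0$. After shrinking $J$, we may assume $|\Delta x|=\rho$.

*Case 1: some $t\in J$ has $\operatorname{dist}(p(t),X^j)\ge\rho/M$.* Choose $J'\subset J$ containing $t$, with diameter $\rho/(2M^2)$. On $J'$ the distance to $X^j$ is at least
$$\rho/M-\Lambda\rho/(2M^2)\ge M\operatorname{diam}J'.$$
So $J'\in\mathcal I_{j+1}$, and $\rho^2\le4M^4E_{j+1}\tau$.

*Case 2: $p(t)$ is within $\rho/M$ of $X^j$ throughout $J$.* Let $\Omega$ be the closed ball of radius $2\Lambda\rho$ about $p(s)$. It contains the points of $X^j$ nearest to each $p(t)$. Its distance to $X^{j-1}$ is at least $M\rho/2$.

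For $b\in X^j\cap\Omega$ and $u\in T_b$, apply Lemma 4.2 with $E=4\Lambda^2E_j$ to the field from Proposition 4.1(b). This gives
$$|\ell_J(u)|\le\frac{CLE_j\tau}{M\rho}\,|u| .$$
By (F1), $X^j\cap\Omega$ has at most $C$ components, each connected by paths of length at most $C\rho$. Therefore $\ell_J(X^j\cap\Omega)$ is covered by $C$ intervals of length $CLE_j\tau/M$.

The continuous function $\ell_J(p(t))$ stays within $|\Delta w|\rho/M\le4E_j\tau/M$ of this set. Its total increment thus satisfies
$$\langle\Delta x,\Delta w\rangle\le CLE_j\tau/M .$$
By (4), the left side is at least $\rho^2/2-9h\tau/2$. Take $M$ to be a sufficiently large constant multiple of $L$. Then $\rho^2\le(9E_*+E_j/2)\tau$.

The two cases give $E_j\le\max(4M^4E_{j+1},\,9E_*+E_j/2)$. Hence $E_j\le4M^4E_{j+1}$, and
$$E_0\le(4M^4)^{n+1}(\operatorname{osc}I+\sigma^2\gamma).\qquad∎$$

### Proof of Proposition 4.4

Take $\lambda=\gamma/K$ and $c=0$. Lift the path to $H$ by setting
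$$p(t)=\big(z(x(t)),\ f(x(t))/\lambda\big).$$

An *ascent* of height $r>0$ is an interval on which the loss starts at its minimum and ends at its maximum, these values differing by $r$. Suppose the loss rises from the start of an interval to its end. Then any range $[\alpha,\beta]$ between those two values is the range of an ascent inside it: end at the first visit to $\beta$, and start at the last earlier visit to $\alpha$. Disjoint ranges give ascents that are ordered in time in the same way.

Define the *scale* and the *score* of an ascent by
$$\rho(I)=\sqrt{r|I|},\qquad\Psi(I)=r\,(\gamma/|I|)^\eta .$$
A sub-ascent of height $r/\theta$ has score at least $\Psi(I)/\theta$. If $|I|\le\gamma$, then $\Psi(I)\le C\sigma\gamma$. An ascent with a larger score thus has $|I|>\gamma$ and $r\ge\Psi(I)$. If $r\ge\gamma$, Proposition 4.3 gives
$$(\operatorname{diam}J)^2\le2Ar|J|\quad(J\subset I),\qquad\text{and also}\qquad\lambda\rho(I)\le r.\tag{7}$$

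Let $M=\lceil C_1L^2A^{3/2}\rceil$, with $C_1$ a sufficiently large constant. The constants $C$ in the proof of the claim below do not depend on $C_1$. Call an ascent $j$-*clear* if $\operatorname{dist}(p(t),X^{j-1})\ge M\rho(I)$ throughout it.

**Claim.** *Let $j\le n$. A $j$-clear ascent $I_0$ with $\Psi(I_0)\ge M^3\gamma$ contains a $(j+1)$-clear ascent of score at least $\Psi(I_0)/M^5$.*

Every ascent is $0$-clear, and none is $(n+1)$-clear. The claim therefore shows that all scores are below $M^{5n+3}\gamma$. Since $|I|\le\gamma K$, all heights are below $M^{5n+3}K^\eta\gamma$, which is the proposition.

To prove the claim, suppose that its conclusion fails.

**Step 1: choose levels at which the lower strata move slowly.** Let $\rho_0=\rho(I_0)\ge\gamma$. Let $z_*$ be the value of $z(x(t))$ at the start of $I_0$, and let $Y_0$ be the range of the $y$-coordinate of $p$ on $I_0$.

For $i<j$ and $y\in Y_0$, choose definably a point $a_i(y)\in X^i$ nearest to $(z_*,y)$. Put
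$$G_i(y)=a_i(y)-(z_*,y),\qquad\omega(y)=\sum_{i<j}\frac{|G_i'(y)|}{|G_i(y)|}.$$
By (7), the point $(z_*,y)$ is within $\Lambda\sqrt{2A}\,\rho_0$ of $p(I_0)$. Since $I_0$ is $j$-clear, $|G_i|\ge M\rho_0/2\ge\gamma$. Since $X^0$ meets the unit ball, $|G_i|\le CK/\gamma$.

By (F2), each coordinate $g$ of $G_i$ has at most $C$ monotone $C^1$ pieces. On each piece, $\int|g'|/(|g|+\gamma)\le CL$. Hence $\int_{Y_0}\omega\le CL$.

Cut $Y_0$ into $M$ equal parts. Choose one on which $\int\omega\le CL/M$, and a sub-ascent of $I_0$ with that $y$-range. Inside it, choose an ascent $I$ of maximal score; one exists by compactness. Denote its height, length, scale and $y$-range by $r,\tau,\rho,Y$. Then
$$\Psi(I)\ge\Psi(I_0)/M,\qquad r\ge M^2\gamma,\qquad\int_Y\omega\le CL/M.\tag{8}$$

**Step 2: find two visits to one component.** Let $s$ be the start of $I$, and put
$$\Omega=\{z:|z-z(x(s))|\le3\Lambda\sqrt A\,\rho\}\times Y .$$
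Let $\nu\le C$ be the bound from (F1) on the number of components of $X^j\cap\Omega$.

For $l=1,\dots,\nu+1$, take a sub-ascent of $I$ of height $r/M^4$ that starts at level $f(x(s))+lr/(\nu+2)$. Take these in increasing order of time. Each has score at least $\Psi(I_0)/M^5$, so none is $(j+1)$-clear. Each has scale at most $\rho/M^2$. Thus the $l$-th one contains a time $t_l$ with
$$|p(t_l)-b_l|\le\rho/M\qquad\text{for some }b_l\in X^j.\tag{9}$$
The $y$-coordinate of $p(t_l)$ is at least $r/(\lambda(2\nu+4))\ge\rho/M$ from both ends of $Y$. With (7), this gives $b_l\in\Omega$.

Two of these points, say $b_l$ and $b_{l'}$ with $l<l'$, lie in the same component. Let $J=[t_l,t_{l'}]$. The loss rises by at least $r/(2\nu+4)$ over $J$, so $J$ contains an ascent of that height. By the maximality of $\Psi(I)$,
$$|J|\ge(2\nu+4)^{-1/\eta}\,\tau.\tag{10}$$
On $J$, (4) gives $\langle\Delta x,\Delta w\rangle\ge-|\Delta x-\Delta w|^2/4\ge-3h|J|$. Using (8) and (10),
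$$\ell_J\big(p(t_{l'})-p(t_l)\big)\ge|J|\Big(\frac r{2\nu+4}-3h\Big)\ge\frac{r\tau}{C}.\tag{11}$$

**Step 3: show that $\ell_J$ is almost constant on that component.** Join $b_l$ to $b_{l'}$ in $X^j\cap\Omega$ by a path $b(\theta)=(\zeta(\theta),y(\theta))$ as in (F1). Along it,
$$|\zeta-z_*|\le5\Lambda\sqrt A\,\rho_0\le|G_i(y)|/2\qquad(i<j).$$
Hence $\operatorname{dist}(b,X^i)\ge|G_i(y)|/2$ and $|a_i(y)-b|\le3\operatorname{dist}(b,X^i)$. In particular, the path lies in $\mathring X^j$.

Put $u=b'(\theta)$ and $u_i=\frac{d}{d\theta}a_i(y(\theta))$. By (F2), these are tangent to the respective strata for all but finitely many $\theta$. They satisfy
$$|u-u_i|\le|\zeta'|+|G_i'(y)|\,|y'|,$$
where the last term is read as $0$ when $y$ is locally constant. Proposition 4.1(c) gives a compatible field with $V(b)=b'$ and Lipschitz constant at most
$$\kappa(\theta)=C\Big(\omega(y)|y'|+\frac{|\zeta'|}{M\rho_0}\Big).$$
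The coordinates of the path have at most $C$ monotone pieces. So (8) and $\rho\le\rho_0$ give
$$\int\kappa\,d\theta\le C(L+\sqrt A)/M .$$

By (7) and (10), Lemma 4.2 applies to $J$ at every point of $\Omega$, with $E=CAr$. Also $\lambda\sqrt{E|J|}\le E$. Therefore $|\ell_J(b')|\le CLAr\tau\,\kappa(\theta)$. Integrating,
$$|\ell_J(b_{l'}-b_l)|\le CLA(L+\sqrt A)\,r\tau/M .$$
By (9), replacing the two endpoints with $p(t_l)$ and $p(t_{l'})$ changes the left side by at most
$$2(|\Delta w|+\lambda\tau)\rho/M\le C\sqrt A\,r\tau/M .$$
For large $C_1$ this contradicts (11). ∎

### Proof of Proposition 4.5

For $\lambda>1$, take $S_\lambda=f(B)$. For $\lambda\le1$, use the stratification of $X_{\lambda,0}$. Let $Z$ be the closed $1$-neighborhood of $z(B)$, let $e_y$ be the last basis vector, and put
$$Y=\{y:\ |\Pi_{(z,y)}e_y|\le1/2\ \text{for some }z\in Z\}.$$

We bound $Y$ by selecting a curve through it, as in Kurdyka's argument [10]. Choose a witness $\zeta(y)\in Z$ definably. By (F2), $Y$ splits into at most $C$ points and intervals, on each of which $(\zeta(y),y)$ is a $C^1$ curve in one stratum with monotone coordinates. There
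$$1=\langle e_y,(\zeta',1)\rangle\le\tfrac12\sqrt{1+|\zeta'|^2},$$
so $|\zeta'|\ge1$. Since $Z$ is bounded, $\int|\zeta'|\le C$. Thus $Y$ has measure at most $C$. Set
$$S_\lambda=\{\lambda y:\operatorname{dist}(y,Y)\le1\}.$$

Suppose $f(x(s))\notin S_\lambda$, and let $b=(z(x(s)),f(x(s))/\lambda)$. Every $a$ within distance $1$ of $b$ has $|\Pi_ae_y|>1/2$. In particular, $\operatorname{dist}(b,X^0)>1$.

Fix a small constant $\beta\le1/2$. Let $j\ge1$ be least with $\operatorname{dist}(b,X^j)\le\beta^j$, and let $a\in X^j$ be nearest to $b$. Then $\operatorname{dist}(a,X^{j-1})\ge\beta^{j-1}/2$. Proposition 4.1(b) gives a compatible field with $V(a)=\Pi_ae_y$ and $\operatorname{Lip}V\le C\beta^{1-j}$. For $\beta$ small enough, $|V(b)-V(a)|\le C\beta\le1/8$. Hence $V_y(b)\ge1/8$ and $|V(b)|\le2$.

Apply Lemma 4.2 with $E=A(\operatorname{osc}I+\gamma)$, which Proposition 4.3 permits. Since $|\Delta w|\le4\sqrt{E\tau}$, we get
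$$\lambda\tau/8\le8\sqrt{E\tau}+CL\tau\big(E+\sqrt{E\tau}\big).$$
If $E\le1$, this and $\tau\le1$ give $\lambda^2\tau\le CL^2E$. If $E>1$, the same bound is immediate. ∎

### Proof of Theorem 4.6

Let $\mu(t)=\min_{s\le t}f(x(s))$. By Proposition 4.4,
$$\mu(t)\le f(x(t))\le\mu(t)+R,\qquad R=L^CK^\eta\gamma\ge\gamma .$$
Cut the run into consecutive windows of length $\tau=\gamma m\le1$. At most $m$ iterates are left over. Let $r_i$ be the decrease of $\mu$ over the $i$-th window $I_i$. Then $\operatorname{osc}I_i\le r_i+R$.

*Windows with $r_i\le R$.* Proposition 4.3 and (4) give
$$\operatorname{diam}I_i\le\sqrt{3AR\tau}\le Q\gamma\sqrt m,\qquad\frac{|\Delta w|}{\tau}\le4\sqrt{\frac{3AR}{\tau}}\le\frac Q{\sqrt m}.$$
The vector $-\Delta w/\tau$ is the average of the $m$ vectors $v_k\in D(x_k)$ used in the window. So every iterate of the window is $(Q\gamma\sqrt m,Q/\sqrt m)$-stationary.

*The other windows.* Group them by $r<r_i\le2r$, where $r=R,2R,4R,\dots$. Since $f$ is bounded on $B$, at most $CL$ groups are nonempty.

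In one group, $\operatorname{osc}I_i+\gamma\le4r$. Apply Proposition 4.5 with $\lambda=L^C\sqrt{r/\tau}$ and $C$ large. It shows that the loss at the start of each window of the group lies in $S_\lambda$. The ranges of $\mu$ on these windows therefore lie within $3r$ of $S_\lambda$. They have disjoint interiors and lengths greater than $r$. So the group has at most
$$\frac{C(\lambda+r)}r\le\frac{L^C}{\sqrt{\gamma\tau}}=\frac{L^C}{\gamma\sqrt m}$$
windows.

Summing over the groups and multiplying by $m$ gives at most $L^C\sqrt m/\gamma$ exceptional iterates. The left-over iterates fit in this bound, since $m\le\sqrt m/\gamma$. ∎
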